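# High Dimensional Bayesian Optimization using Block Imputation: What the Unimportant Variables Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection methods for Bayesian optimization (BO) optimize a few important variables and impute the rest. LassoBO imputes them all at once, either at random or by copying from the best point. We ask how much the imputed variables could contribute within $T$ evaluations, and how much of that this rule collects. For squared exponential and Matérn priors with exact evaluations, we answer both questions up to constants independent of the dimension, the budget and the length scales. Unimportant variables with inverse squared length scales $\rho_1\ge\rho_2\ge\cdots$ of sum at most one are worth $S_T\asymp\sum_{i\le T}\sqrt{\rho_i}+(T\sum_{i>T}\rho_i)^{1/2}$. The search region of LassoBO collects only $S_{\log T}$, whatever acquisition function is used. Imputing one random block at a time collects $S_T$ without knowing these length scales. We also give an explicit formula for the Bayes-optimal value under arbitrary length scales. It shows that block imputation combined with random search is always within a factor $O(\sqrt{\log\log T})$ of the optimal policy, and that this factor is sharp.

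## 1 Introduction

BO maximizes an expensive function with the help of a Gaussian process (GP) model. In high dimension, a common strategy is to optimize the acquisition function over a subset of the variables only (Li et al., 2017; Song et al., 2022; Shen and Kingsford, 2023). The other variables still need values, so each such method includes an imputation rule.

LassoBO (Hoang et al., 2025) calls a variable important when its estimated inverse squared length scale $\rho_i$ is above average. It searches a union of subspaces. In one of them the unimportant variables are copied from the best point, and in the others they are drawn at random. Its regret bound charges for this restriction through the total $\rho_i$ of the unimportant variables. The bound is sublinear, but in dimension $D$ the charge per round decays only like $t^{-O(1/D)}$.

That analysis does not say what the restriction costs at a given budget. Many weak variables can together account for most of the maximum, and it is unclear how much of their contribution any algorithm could obtain. In this paper we determine both what can be obtained and what the restricted search obtains. Our main contributions are:

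- Matching upper and lower bounds on the worth of the unimportant variables, with and without the restriction. The restriction replaces the budget $T$ by $\log T$.
- A block imputation rule that removes this exponential loss, with an exact expression for its value.
- A formula for the Bayes-optimal value, tight up to constants for every dimension, budget and vector of length scales. To our knowledge, none was available for general length scales.
- A sharp $\sqrt{\log\log T}$ bound on the advantage of the optimal policy over block imputation combined with random search.

## 2 Bayesian optimization with GP

Let $f$ be a centered GP on $[0,1]^D$ with covariance
$$\kappa\Big(\sum_i\rho_i(x_i-x_i')^2\Big),\qquad \kappa(q)=\mathbb E\,e^{-\Theta q/2},\qquad \rho_i>0.$$
The choice $\Theta=1$ gives the squared exponential (SE) kernel. The choice $\Theta=\nu/\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\nu,1)$ gives the Matérn kernel, for which we assume $\nu>1$. We write $\rho(B)=\sum_{i\in B}\rho_i$.

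A *policy* with budget $T\ge4$ evaluates $f$ exactly at $T$ adaptively chosen points and then recommends a point $\hat x$. It may randomize and may know $\rho$. Its *value* is $\mathbb Ef(\hat x)$, and its *simple regret* is $\mathbb E\max f-\mathbb Ef(\hat x)$.

Let $V_T(I)$ be the supremum of the value when the variables outside $I\subseteq[D]$ are frozen. By stationarity, it does not matter where they are frozen. The Bayes-optimal value is $V_T=V_T([D])$.

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute for the SE kernel and depend only on $\nu$ for the Matérn kernel.

## 3 The Proposed Algorithm: Block Imputation

Related work is reviewed in Section 7 of the supplement. Here we define the importance of a group of variables under a budget, and then give a rule that attains it.

### 3.1 Variable Importance under a Budget

For $J\subseteq[D]$ and $n\ge1$, let
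$$S_n(J)=\max\sum_{m=1}^n\sqrt{\rho(B_m)},$$
where the maximum is over partitions of $J$ into $n$ possibly empty blocks. List the parameters of $J$ as $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$, padded with zeros, and put
$$\tau=\Big(\frac1n\sum_{i>n}\rho_{(i)}\Big)^{1/2},\qquad w_i=\max\{\sqrt{\rho_{(i)}},\,\tau\}\quad(1\le i\le n).\tag{1}$$
Lemma 8.1 shows that
$$S_n(J)\asymp\sum_{i\le n}w_i\asymp\sum_{i\le n}\sqrt{\rho_{(i)}}+\Big(n\sum_{i>n}\rho_{(i)}\Big)^{1/2}.$$
Thus the $n$ strongest variables count individually, and the others count only through their sum.

### 3.2 Imputing One Block at a Time

**Imputation in LassoBO.** Fix $I$ and let $J=[D]\setminus I$. Draw $z^1,\dots,z^N$ uniformly from $[0,1]^J$, independently of each other and of $f$, with $N\ge2$. An *$(I,N)$-imputation policy* evaluates and recommends only points whose $J$-part is one of these vectors. Let $W_{T,N}(I)$ be the supremum of the value over such policies.

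Copying from the best point never creates a new $J$-part. Hence LassoBO with a uniform initial design is an $(I,N)$-imputation policy whenever its selected sets stay inside $I$. Here $N$ counts the initial points and all the random subspaces. Its default of $\lceil t^{1/3}\rceil$ random subspaces in round $t$ gives $T\le N\le T^2$.

**Block imputation.** We instead change one block of variables and copy all the others.

> **Algorithm 1 (block sweep)**
>
> **Input:** disjoint nonempty blocks $B_1,\dots,B_n$; steps $0<b_m\le\sqrt{\rho(B_m)}$; a point $x^0$ whose block variables all equal $1/2$.
>
> For $m=1,\dots,n$:
> 1. Form $x^+$ and $x^-$ from $x^{m-1}$ by setting every variable in $B_m$ to $\frac12\pm\frac{b_m}{2\sqrt{\rho(B_m)}}$.
> 2. Evaluate both points, and let $x^m$ be the better one.
>
> **Return** $x^n$.

With *full steps* $b_m=\sqrt{\rho(B_m)}$, each block is set to all zeros or all ones. The *random sweep* of $J$ assigns each variable of $J$ independently and uniformly to one of $n$ blocks, skips the empty blocks and uses full steps. It needs no knowledge of $\rho$.

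**Theorem 3.1.** *Let $q_m=\frac14\sum_{l>m}b_l^2$. For deterministic $x^0$,*
$$\mathbb Ef(x^n)=\frac1{\sqrt\pi}\sum_{m=1}^n\frac{\kappa(q_m)-\kappa(q_m+b_m^2)}{\sqrt{1-\kappa(b_m^2)}}.\tag{2}$$
*If $\sum_m b_m^2\le1$, this is at least $c\sum_m b_m$.*

*For the SE kernel, $x^0$ may also depend on the restriction of $f$ to the subspace where all block variables equal $1/2$. In that case $e^{-\sum_m b_m^2/8}\,\mathbb Ef(x^0)$ is added to the right side of (2).*

The proof is in Section 9.

## 4 Theoretical Analysis

We formalize unimportance by requiring that the variables in $J$ together span at most one length scale. The proofs for this section are in Sections 10 and 11.

**Assumption 4.1.** The set $J=[D]\setminus I$ satisfies $\rho(J)\le1$.

**Theorem 4.2.** *Under Assumption 4.1, for $T\le N\le T^2$,*
$$V_T\asymp V_T(I)+S_T(J),\qquad W_{T,N}(I)\asymp V_T(I)+S_{\lceil\log T\rceil}(J).$$
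*The order of $V_T$ is attained by a policy that does not know $(\rho_j)_{j\in J}$. The upper bounds hold without Assumption 4.1.*

On the unimportant variables, then, $T$ rounds of random and copy imputation achieve what $\log T$ well-placed evaluations achieve.

The next theorem evaluates the remaining term $V_T(I)$, with no assumption on $\rho$. For nonempty $I$, define $w_1,\dots,w_T$ by applying (1) to $I$ with $n=T$. Set
$$k_i=\frac{\log(T+1)}{\log(i+1)},\qquad L=\min\Big\{\log T,\ \sum_{i\in I}\log(1+\rho_i)\Big\}.$$
Let $u$ and $v$ be the positive solutions of
$$u^2=\sum_{i=1}^T\log\big(1+\min\{uw_i,k_i\}\big),\qquad v^2=\sum_{i=1}^T\min\{vw_i,1\}.\tag{3}$$
They exist and are unique because each right side is concave, bounded, and vanishes at zero with positive slope. For $I=\emptyset$, set $u=v=L=0$.

**Theorem 4.3.** *For all $D$, $\rho$, $I$ and $T\ge4$, we have $V_T(I)\asymp u+\sqrt L$.*

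The number $k_i$ indicates the polynomial degree that $T$ evaluations can fit in $i$ variables. It caps the contribution of the $i$-th variable to $u^2$, however short its length scale is. The term $\sqrt L$ comes from sampling distant regions.

Now take $I=[D]$ and consider the following policy $\mathcal A$, which fits no model. It forms $T$ blocks with $\sqrt{\rho(B_m)}\ge w_m$, as in Lemma 8.1. It sweeps the first $\lfloor T/4\rfloor$ of them with steps $b_m=\min\{w_m,1/v\}$, skipping zero steps. It also evaluates $\lfloor T/2\rfloor$ uniform points, and it returns the best point seen.

**Corollary 4.4.** *For all $D$, $\rho$ and $T\ge4$,*
$$\frac{V_T}{\operatorname{value}(\mathcal A)}\lesssim\sqrt{\log\Big(2+\min\Big\{\|\rho\|_1,\ \frac{\log T}{\log(2+v)}\Big\}\Big)}\lesssim\sqrt{\log\log T}.$$
*For $D=\lceil\log T\rceil$ and $\rho_i\equiv1$, the ratio has order $\sqrt{\log\log T}$.*

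In particular, $\mathcal A$ is optimal up to a constant whenever $\|\rho\|_1$, the quantity penalized by LassoBO, is bounded.

The next result allows the selected set to depend on the data.

**Corollary 4.5.** *Suppose that LassoBO selects at most $d$ variables per round, by any rule, uses at most $N$ initial points and random subspaces, and returns an evaluated point. For every partition $[D]=I\cup J$ with $J\ne\emptyset$, its value is*
$$\lesssim V_T(I)+S_{\lceil\log N\rceil}(J)+T\sqrt{d\max_{j\in J}\rho_j}.$$

When $V_T(I)$ dominates, the constants in Theorem 4.2 can hide the effect of $J$. The following additive form applies in that case. Let $F(I)$ be the expected maximum of $f$ when the variables outside $I$ are frozen.

**Proposition 4.6.** *Consider the SE kernel under Assumption 4.1.*

*(a) For every $T$, $W_{T,N}(I)\le F(I)+CS_{\lceil\log N\rceil}(J)$.*

*(b) Suppose a policy that freezes $J$ at $1/2$ has value $V\ge0$. Following it with a random sweep of $J$ with $n$ blocks gives value at least $V+cS_n(J)-\rho(J)V/8$.*

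*(c) Every $(I,N)$-imputation policy has simple regret at least*
$$c\sum_{j\in J}\sqrt{\rho_j}-C\sqrt{\rho(J)\log N}-\rho(J)F(I)/8.$$

**Computational Complexity.** A sweep of $n$ blocks uses $2n$ evaluations and $O(D+n)$ coordinate updates and comparisons. It involves no GP fitting and no acquisition optimization.

## 5 Examples

We illustrate the theorems analytically and report no numerical experiments. Constants in this section may also depend on $d$ and $\beta$.

**A few strong variables and many weak ones.** Let $d$ variables have $\rho_i=1$ and let the others have $\rho_i=1/D$, where $D\ge2d$. Applied to the true $\rho$, the above-average rule selects exactly the strong variables. For $T\le N\le T^2$,
$$\mathbb E\max f\asymp\sqrt D,\qquad V_T\asymp\sqrt{\min\{T,D\}},\qquad W_{T,N}(I)\asymp\sqrt{\min\{\log T,D\}}.$$
The random sweep reaches a constant fraction of the maximum in $O(D)$ evaluations. LassoBO needs $e^{\Omega(D)}$ evaluations, even though its selection is correct.

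**Slow decay.** Let $\sqrt{\rho_j}=c_\beta j^{-\beta}$ with $1/2<\beta<1$ and $\sum_{j\ge1}\rho_j=1$. Take $I=[d]$, $D\ge d+2T$ and $T\le N\le T^2$. Then $V_T\asymp T^{1-\beta}$, whereas $W_{T,N}(I)\asymp(\log T)^{1-\beta}$.

**Fast decay.** Take the SE kernel, $\sqrt{\rho_j}=j^{-\beta}$ with $\beta>1$, and $I=[d]$. The expected maximum is now bounded, so we consider regret. Let $n=\max\{d,\lceil C_\beta\log N\rceil\}$ with $C_\beta$ large, and suppose $D\ge2n$. An $(I,N)$-imputation policy is also an $([n],N)$-imputation policy. Proposition 4.6(c) therefore gives simple regret $\gtrsim(\log N)^{1-\beta}$. With a fixed selected set and polynomially many subspaces, no polynomial rate can hold uniformly in $D$.

## 6 Conclusion

We have determined, up to constants, the best value attainable with $T$ evaluations under SE and Matérn priors with arbitrary length scales. Variables that are individually negligible can carry most of this value. Imputing them all at once collects their contribution exponentially more slowly than necessary, while imputing them block by block collects it at the optimal order.

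---

# Supplementary Materials

## 7 Related work

**Variable selection and imputation.** The random and copy rules go back to Li et al. (2017). Tran-The et al. (2020) search many random subspaces per round, and Hoang et al. (2025) combine this with estimated length scales. These papers prove upper bounds on regret. Song et al. (2022) and Shen and Kingsford (2023) also build new imputations from past data, which our negative results do not cover.

**Blocks and coordinate search.** The ingredients of Algorithm 1 are established. Chen et al. (2012) test groups of variables along diagonals, Nayebi et al. (2019) hash variables into blocks, and Tan et al. (2021) use block coordinate ascent in BO. Ascent by orthogonal increments appears in Subag (2021). Our contribution is the value of the sweep and its comparison with all policies.

**Budgets too small for global optimization.** Grünewälder et al. (2010) bound Bayesian simple regret at rates whose exponent is of order $1/D$. On a domain of $M$ points, Wüthrich et al. (2021) guarantee about a fraction $\sqrt{\log T/\log M}$ of the expected maximum, which is tight for independent values. For unit variance, that guarantee never exceeds $\sqrt{2\log T}$. Theorem 4.3 is tight for each $\rho$ and gives values as large as $\sqrt T$. Wu et al. (2023) observe empirically that local search finds high values on GP samples. Benning and Döring (2026) derive high-dimensional limits for first-order methods on isotropic fields.

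**Proof techniques.** The norm $S_n$, its two-term equivalent and its link with tails of random sums are due to Montgomery-Smith (1990). We reprove the parts we need. The shrinking-ball step in Lemma 10.2 resembles the core-set argument of Bădoiu and Clarkson (2003).

## 8 Preliminaries

**Rescaling.** Put $a_i=\sqrt{\rho_i}$ and replace $x_i$ by $a_i(x_i-\frac12)$. The variables in $I$ then range over $X_I=\prod_{i\in I}[-a_i/2,a_i/2]$, and the covariance is $\kappa(|x-y|^2)$ on $\mathbb R^D$. The diagonals of disjoint blocks are orthogonal segments of lengths $\sqrt{\rho(B_m)}$.

Let $\phi(x)=\kappa(|\cdot-x|^2)$, a unit vector in the reproducing kernel Hilbert space $H$. For both kernels, $\mathbb E\Theta<\infty$ and $\mathbb P(\Theta\le1/y)\le Ce^{-cy}$. Hence
$$\|\phi(x)-\phi(y)\|\le C|x-y|,\qquad \kappa(r^2)\le\mathbb P(\Theta\le1/r)+e^{-r/2}\le Ce^{-cr}.$$

**The posterior mean.** Condition on a policy's internal randomness. Let $P_t$ be the projection onto the span of the features of its first $t$ points. Let $\psi_t$ be the $t$-th Gram–Schmidt vector, or zero if the span does not grow. Both are determined before the $t$-th value is seen. Sequential Gaussian conditioning gives the final posterior mean
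$$\mu=\sum_{t\le T}\xi_t\psi_t\in H,$$
where $\xi_t$ is standard normal given the past. Consequently
$$\mathbb Ef(\hat x)=\mathbb E\mu(\hat x),\qquad \mathbb E\|\mu\|\le\sqrt T,\qquad |\mu(x)-\mu(y)|\le C\|\mu\|\,|x-y|.\tag{4}$$

**Gaussian inequalities.** We use three facts about centered Gaussian processes (Vershynin, 2018, Chapters 7–8).

- *Sudakov:* $n$ variables at mutual $L^2$ distance at least $\epsilon$ have expected maximum $\gtrsim\epsilon\sqrt{\log n}$.
- *Sudakov–Fernique:* increasing all pairwise $L^2$ distances does not decrease the expected supremum.
- *Dudley:* the expected supremum is $\lesssim\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N(\epsilon)$ is the covering number in $L^2$ distance.

For compact $Z$, let $\mathcal D(Z)=\int_0^1\sqrt{\log\mathcal N(Z,\epsilon)}\,d\epsilon$, with Euclidean covering numbers. The inequalities of Jensen and Dudley give
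$$\mathbb E\sup_Z\mu\le\mathbb E\sup_Zf\lesssim\mathcal D(Z).\tag{5}$$

**Lemma 8.1 (Blocks).** *With the notation of (1):*

*(a) Some partition of $J$ has $\sqrt{\rho(B_i)}\ge w_i$ for all $i\le n$.*

*(b) $\sum_i w_i\le S_n\le\sum_{i\le n}\sqrt{\rho_{(i)}}+n\tau\le2\sum_i w_i$. Also $S_n\le S_{qn}\le\sqrt q\,S_n$ for integers $q\ge1$.*

*(c) A uniformly random assignment to $n$ blocks has $\mathbb E\sum_m\sqrt{\rho(B_m)}\gtrsim S_n$.*

*Proof.* (a) Start block $i$ with the $i$-th largest variable. Add each remaining variable to a currently lightest block. Let $\lambda$ be the smallest final weight. Just before its last addition, a block weighed at most $\lambda$, and that addition weighs no more than the block's first variable. So each block receives added weight at most $\lambda$. Summing gives $n\tau^2\le n\lambda$.

(b) The first inequality follows from (a). For the second, split off the $n$ largest variables and apply Cauchy–Schwarz to the rest. The third is immediate. Merging blocks in groups of $q$ and using Cauchy–Schwarz gives $S_{qn}\le\sqrt q\,S_n$.

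(c) For $i\le n$, the $i$-th largest variable is the first to fall in $B_1$ with probability at least $1/(en)$. Hence $\mathbb E\sqrt{\rho(B_1)}\ge(en)^{-1}\sum_{i\le n}\sqrt{\rho_{(i)}}$, which suffices if $\tau^2\le\rho_{(n)}$. Otherwise, let $Q$ be the weight that $B_1$ receives from the variables beyond the $n$ largest. Then $\mathbb EQ=\tau^2$ and $\mathbb EQ^2\le\tau^4+\rho_{(n)}\tau^2\le2\tau^4$. Hölder's inequality gives $\mathbb E\sqrt Q\ge(\mathbb EQ)^{3/2}(\mathbb EQ^2)^{-1/2}\ge\tau/\sqrt2$. ∎

**Lemma 8.2 (Entropy).** *We have $\mathcal D(Z\times Z')\lesssim\mathcal D(Z)+\mathcal D(Z')$. A set of at most $N$ points has $\mathcal D\le\operatorname{diam}\cdot\sqrt{\log N}$. A box with sides $a_i$ has $\mathcal D\lesssim\sum_i a_i$.*

*Proof.* The first two claims follow from the definition. For the third, fix $q\in\mathbb Z$ and cut side $i$ into $\lceil2^qa_i\rceil$ equal parts. This gives an $\epsilon_q$-net with $\epsilon_q^2=\sum_i\min\{a_i^2,4^{-q}\}$ and log-cardinality $H_q=\sum_i\log\lceil2^qa_i\rceil$. Therefore
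$$\mathcal D\le\sum_q\epsilon_{q-1}\sqrt{H_q}\le\sum_q\big(2^q\epsilon_{q-1}^2+2^{-q}H_q\big).$$
Splitting the sum at $2^{-q}=a_i$ shows that side $i$ contributes at most $Ca_i$. ∎

## 9 Proof of Theorem 3.1

Let $e_m$ be the unit vector along the diagonal of $B_m$. Fix signs $\varepsilon\in\{\pm1\}^n$ and define
$$y^m=x^0+\tfrac12\sum_{l\le m}\varepsilon_lb_le_l,\qquad O_m=f(y^m)-f(y^m-\varepsilon_mb_me_m).$$
Every point appearing in $O_1,\dots,O_{m-1}$ is equidistant from the two points of $O_m$. So the Gaussian variables $O_m$ are independent. Moreover,
$$\operatorname{Var}O_m=2-2\kappa(b_m^2),\qquad \operatorname{Cov}(f(y^n),O_m)=\kappa(q_m)-\kappa(q_m+b_m^2).$$

Up to a null set, the sweep follows $\varepsilon$ exactly when every $O_m$ is positive. Regressing $f(y^n)$ on the $O_m$ gives
$$\mathbb E\big[f(y^n)\mathbf 1\{O_1,\dots,O_n>0\}\big]=2^{-n}\sum_m\operatorname{Cov}(f(y^n),O_m)\sqrt{\frac2{\pi\operatorname{Var}O_m}}.$$
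Summing over $\varepsilon$ proves (2). If $\sum_m b_m^2\le1$, convexity of $\kappa$ bounds each numerator in (2) below by $|\kappa'(1)|b_m^2$. It bounds each denominator above by $|\kappa'(0)|^{1/2}b_m$.

For the SE kernel, let $z$ denote the block variables. Then $f(y,z)=e^{-|z|^2/2}f(y,0)+g(y,z)$, where $g$ is uncorrelated with, and hence independent of, $f(\cdot,0)$. The two points of $O_m$ have the same $|z|$, so $O_m$ depends only on $g$. Condition on $f(\cdot,0)$ and $x^0$, and repeat the calculation for $g$. Since $|z|^2=\frac14\sum_m b_m^2$ at $x^n$, the claim follows. ∎

## 10 Proof of Theorem 4.3

The case $I=\emptyset$ is trivial. Otherwise, order the variables of $I$ by decreasing $\rho_i$. Let $s=\#\{i\le T:vw_i\ge1\}$ and $\Lambda=\sum_{i\in I}\log(1+\rho_i)$. Then
$$s\le v^2\le T,\qquad \sum_{s<i\le T}w_i\le v,\qquad v\le2u.\tag{6}$$
The first two statements follow from (3). For the third, note that $k_i\ge1$. If $u<v$, this gives $u^2\ge(\log2)\sum_i\min\{uw_i,1\}\ge(\log2)uv$.

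### 10.1 Upper bound

The first lemma shows that a union bound need only count the directions about which the policy has learned something, even though these are chosen adaptively. The second shows that the corresponding points cluster in small balls.

**Lemma 10.1 (Adaptive maximal inequality).** *Consider a fixed finite family of vectors $h\in H$ of norm at most $2^{-j_0}$, where $j_0\in\mathbb Z$. Suppose that for each $j\ge j_0$, almost surely at most $N_j$ of them satisfy $\|P_Th\|>2^{-j-1}$. Then*
$$\mathbb E\max_h\langle\mu,h\rangle_+\le\sum_{j\ge j_0}2^{-j}\sqrt{2\log(1+N_j)}.$$

*Proof.* Write $\langle\mu,h\rangle=\sum_{j\ge j_0}\Delta_j(h)$, where
$$\Delta_j(h)=\sum_t\mathbf 1\{2^{-j-1}<\|P_th\|\le2^{-j}\}\,\langle\psi_t,h\rangle\,\xi_t.$$
The coefficients of the $\xi_t$ are predictable, and their squares sum to some $Q\le4^{-j}$. For $\lambda>0$, the variable $\exp(\lambda\Delta_j(h)-\lambda^2Q/2)$ has mean one. It equals one outside the event $A_h=\{\|P_Th\|>2^{-j-1}\}$, so its integral over $A_h$ is $\mathbb P(A_h)$. Hence
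$$\mathbb E\,e^{\lambda\max_h\Delta_j(h)_+}\le1+e^{\lambda^24^{-j}/2}\sum_h\mathbb P(A_h)\le(1+N_j)\,e^{\lambda^24^{-j}/2}.$$
Apply Jensen's inequality, optimize $\lambda$ and sum over $j$. ∎

**Lemma 10.2 (Localization).** *Let $P$ be an orthogonal projection in $H$ of rank at most $T$. Let $p\ge1$ be an integer and put $n=4^{p+1}T$. Let $E$ be a finite nonempty multiset of points with $\|P\phi(x)\|\ge2^{-p}$.*

*(a) Some ball of radius $C\log n$ contains at least a fraction $1/n$ of $E$.*

*(b) For every integer $m\ge1$, some ball of radius $Cp\sqrt m$ contains at least a fraction $\exp(-Cn^{2/m}\log^2n)$ of $E$.*

*Proof.* If $G$ is the Gram matrix of $n$ points $x_i\in E$, then
$$\text{the sum of the $T$ largest eigenvalues of $G$}\ \ge\ \sum_i\|P\phi(x_i)\|^2\ \ge\ 4T.\tag{7}$$

(a) Choose $R_0=C\log n\ge e$ with $\kappa(R_0^2)\le1/n$. If $n$ points of $E$ were pairwise more than $R_0$ apart, then $\|G\|\le2$, contradicting (7). So fewer than $n$ balls of radius $R_0$ cover $E$.

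(b) Put $\epsilon=n^{-1/m}/2$, $\ell=\lceil2\epsilon^{-2}\log R_0\rceil$ and $R=C_1p\sqrt m\ge1$. Let $r_l$ be the least radius of a closed ball containing at least a fraction $n^{-1}(2n)^{-l}$ of $E$. It suffices to show $r_\ell\le R$, so suppose that $r_\ell>R$.

We have $r_0\le R_0$ and $(1-\epsilon^2)^\ell R_0^2\le1$. Hence some $l<\ell$ satisfies $r_{l+1}>r'$, where $r=r_l>R$ and $r'=r\sqrt{1-\epsilon^2}$. Place the origin at the center of a ball attaining $r_l$, and let $E'$ be the part of $E$ in that ball. Every ball of radius $r'$ contains fewer than $|E'|/(2n)$ points of $E$.

For a unit vector $e$, the cap $\{|x|\le r,\ \langle x,e\rangle\ge\epsilon r\}$ lies in the ball of radius $r'$ about $\epsilon re$. Choose $x_1,\dots,x_n\in E'$ in turn. At each step, avoid the ball of radius $r'$ about the origin and the two caps in the directions $\pm x_{i'}$ of each earlier point. This is possible because at most $2n-1$ balls are excluded. The chosen points satisfy
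$$|x_i|\ge R/2,\qquad |\langle x_i,x_{i'}\rangle|\le n^{-1/m}|x_i||x_{i'}|\quad(i\ne i').$$

Now expand
$$\kappa(|x-y|^2)=\sum_{d\ge0}\mathbb E\Big[e^{-\Theta(|x|^2+|y|^2)/2}\,\frac{(\Theta\langle x,y\rangle)^d}{d!}\Big].$$
Write $G=G'+G''$, where $G'$ collects the terms with $d<m$. Both parts are positive semidefinite. The diagonal entries of $G''$ are at most $1$, and its other entries are at most $1/n$ in absolute value. Thus $\|G''\|\le2$.

For every $y>0$,
$$G'_{ii}=\mathbb P\big(\mathrm{Poisson}(\Theta|x_i|^2)<m\big)\le\mathbb P(\Theta\le1/y)+2^me^{-R^2/(8y)}.$$
Take $y=C_2p$ with $C_2$ large, and then take $C_1$ large. The right side becomes at most $4^{-p-1}$, so $\operatorname{tr}G'\le T$. The $T$ largest eigenvalues of $G$ then sum to at most $3T$, contradicting (7). ∎

**Proposition 10.3.** *Let $Z\subseteq X_{[D]\setminus I}$ be a fixed compact set. Every policy with budget $T$, evaluating anywhere in the cube, satisfies*
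$$\mathbb E\sup_{X_I\times Z}\mu\lesssim u+\sqrt L+\mathcal D(Z).$$

*Proof.* For $I=\emptyset$ this is (5). If $v\tau\ge1$, then $v=\sqrt T$ and (4) suffices. Otherwise (3) gives $T\tau\le v$.

Let $Y$ be the box of the first $s$ variables of $I$. Let $Z'$ be the product of $Z$ with the box of the variables $s<i\le T$. Set the remaining variables of $I$ to zero. By (4),
$$\mathbb E\sup_{X_I\times Z}\mu\le\underbrace{C\sqrt T\,\tau\,\mathbb E\|\mu\|}_{\text{Term 1}}+\underbrace{\mathbb E\sup_{Y\times Z'}\mu}_{\text{Term 2}}.$$
Term 1 is $\lesssim T\tau\le v$. Lemma 8.2 and (6) give $\mathcal D(Z')\lesssim v+\mathcal D(Z)$. If $v<1$, then $s=0$ and (5) bounds Term 2. So assume $v\ge1$, and put
$$K=1+\frac{\log T}{\log(2+v)}.$$
Since $s\le v^2$, we have $K\le3k_i$ for all $i\le s$.

*Step 1: localization in $Y$.* Let $E\subseteq Y\times Z'$ be as in Lemma 10.2. We claim that at least a fraction $\exp(-Cp^2(v^2+L))$ of $E$ has its $Y$-component in one ball of radius $Cp^2K^2$.

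If $v\ge\log^2T$, apply part (b) with $m=\lceil2\log n/\log(2+v)\rceil\lesssim pK$. Then $n^{2/m}\log^2n\lesssim vp^2\log^2T\le p^2v^2$.

If $v<\log^2T$, then $K^2\gtrsim\log T$. When $L=\log T$, part (a) proves the claim. When $L=\Lambda<\log T$, cut side $i$ of $Y$ into $\lceil a_i\rceil\le1+\rho_i$ equal parts. This gives at most $e^L$ cells, each of squared diameter at most $\sum_i\min\{1,\rho_i\}\le2\log T$. The claim again follows.

*Step 2: counting within a ball.* Let $Y_l$ be a maximal $2^{-l}$-separated subset of $Y$. Consider a ball of radius $R=Cp^2K^2+2$, and let $A=\{i\le s:uw_i\ge K\}$. In the coordinates of $A$, cover the projected ball by balls of radius $2^{-l}/4$. In the other coordinates, use a grid of mesh $2^{-l}/(2\sqrt s)$.

Each product cell contains at most one point of $Y_l$. So the ball contains at most
$$(1+2^{l+3}R)^{|A|}\prod_{i\le s,\ i\notin A}\big(1+2^{l+1}\sqrt s\,w_i\big)$$
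points of $Y_l$. Since $\sqrt s\le2u$ and $K\le3k_i$, the logarithm of this number is
$$\lesssim(l+p)s+\sum_{i\le s}\log(1+\min\{uw_i,K\})\lesssim(l+p)u^2.$$

*Step 3: chaining.* Let $Z_l$ be a smallest $2^{-l}$-net of $Z'$. For $x\in Y_0\times Z_0$, put $h_x=\phi(x)$. For $l\ge1$ and $x\in Y_l\times Z_l$, let $x'$ be a nearest point of $Y_{l-1}\times Z_{l-1}$ and put $h_x=\phi(x)-\phi(x')$. Then $|x-x'|\le2$. At level $l$ we have $\|h_x\|\le2^{-j_0(l)}$, where $j_0(l)=\max\{l-l_0,-1\}$ for a constant integer $l_0\ge0$. By continuity of $\mu$,
$$\sup_{Y\times Z'}\mu\le\sum_{l\ge0}\ \max_{x\in Y_l\times Z_l}\langle\mu,h_x\rangle_+.$$

Fix $l$ and $j\ge j_0(l)$, and let $p=j+2$. If $\|P_Th_x\|>2^{-j-1}$, then one endpoint of $h_x$ satisfies $\|P_T\phi\|\ge2^{-p}$. Choose one such endpoint for each such $x$, and apply Steps 1 and 2 to the resulting multiset. Since $l\lesssim p$ and $u\ge v/2\ge1/2$, the number of such $x$ is at most a deterministic $N_j$ with
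$$\log(1+N_j)\lesssim p^2(u^2+L)+\log|Z_l|.$$
Lemma 10.1 now gives
$$\text{Term 2}\lesssim\sum_{l\ge0}\sum_{j\ge j_0(l)}2^{-j}\Big((j+2)(u+\sqrt L)+\sqrt{\log|Z_l|}\Big)\lesssim u+\sqrt L+\mathcal D(Z').\qquad∎$$

Taking $Z$ to be a single point proves $V_T(I)\lesssim u+\sqrt L$.

### 10.2 Lower bound

**Lemma 10.4 (Sweep and random search).** *The policy $\mathcal A$, run on the variables in $I$, has value $\gtrsim v+\sqrt L$.*

*Proof.* The steps $b_m=\min\{w_m,1/v\}$ are nonincreasing. By (3), $\sum_{m\le T}b_m=v$, and so $\sum_m b_m^2\le1$. The first $\lfloor T/4\rfloor$ steps sum to at least $v/8$. Theorem 3.1 therefore gives value $\gtrsim v$.

If $v<1$, then $v=\sum_i w_i\ge\sqrt{\rho(I)/2}\ge\sqrt{\Lambda/2}$. Hence $v\gtrsim\sqrt L$ whenever $\Lambda$ is at most a constant, and we may assume that $\Lambda$ is large.

For independent uniform $U,U'\in[0,1]$, we have $\mathbb Ee^{-r(U-U')^2}\le(1+r)^{-c}$ for all $r>0$. Indeed, the ratio $-\log\mathbb Ee^{-r(U-U')^2}/\log(1+r)$ is positive and continuous, with limits $1/6$ and $1/2$. So two uniform points of $X_I$ lie within distance one with probability at most $e^{1-c\Lambda}$.

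It follows that the first $\min\{\lfloor T/2\rfloor,\lfloor e^{c\Lambda/3}\rfloor\}$ random points are $1$-separated with probability at least $1/2$. On that event, Sudakov's inequality gives an expected maximum $\gtrsim\sqrt L$. For any other configuration the expected maximum is nonnegative. ∎

**Lemma 10.5 (Learning a ball).** *There are $c_0,\delta\in(0,1)$ with the following property. Let $s,k\ge1$ be integers with $(s+1)^{k-1}\le\delta T$. Let $E\subseteq X_I$ be a $1$-separated set in an $s$-dimensional linear subspace, with $|x|\le c_0\sqrt k$ on $E$. Then $\log|E|\lesssim1+V_T(I)^2$.*

*Proof.* For a standard normal vector $g$, the map $f(x)\mapsto e^{\mathrm i\sqrt\Theta\langle g,x\rangle}$ extends to a real-linear $L^2$ isometry. Approximate the exponential by its Taylor polynomial of degree $k-1$ when $\Theta\le\theta$, and by zero otherwise. For $x\in E$, the mean squared error is at most
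$$\mathbb P(\Theta>\theta)+\frac{(\theta|x|^2)^k(2k-1)!!}{(k!)^2}\le\mathbb P(\Theta>\theta)+(2e\theta c_0^2)^k\le2\delta,$$
provided $\theta$ is large and $c_0$ is small in terms of $\delta$. Project the coefficients onto the range of the isometry and pull them back. This gives a random polynomial of degree less than $k$ that approximates $f$ on $E$ with mean squared error at most $2\delta$.

Let $\pi$ be the uniform measure on $E$. Let $p_1,\dots,p_M$ be an orthonormal basis in $L^2(\pi)$ of the polynomials of degree less than $k$. Then $M\le(s+1)^{k-1}\le\delta T$. Draw $T$ independent points $x^t$ from $\pi$, and estimate $\langle f,p_j\rangle_\pi$ by $T^{-1}\sum_tf(x^t)p_j(x^t)$. Since $\mathbb Ef(x)^2=1$, each estimate has mean squared error at most $1/T$. The resulting estimator of $f$ has mean squared $L^2(\pi)$ error at most $3\delta$.

The posterior mean does at least as well. So some fixed design has average posterior variance at most $3\delta$ on $E$, and hence variance at most $6\delta$ on at least half of $E$. On that half, the Gaussian variables $\mu(x)$ have mutual $L^2$ distance at least $\sqrt{2-2\kappa(1)}-2\sqrt{6\delta}$. This is a positive constant for small $\delta$. Recommend the maximizer of $\mu$ on $E$ and apply Sudakov's inequality. ∎

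**Proposition 10.6.** $V_T(I)\gtrsim u+\sqrt L$.

*Proof.* By Lemma 10.4, it remains to show $V_T(I)\gtrsim u$ when $u>v$. From (3) and (6),
$$u^2\le uv+\sum_{i\le s}\log(1+\min\{uw_i,k_i\}),\tag{8}$$
so $s\ge1$. For $i\le s$ we have $uw_i\ge1$ and $k_i\le(s/i)k_s$. Since $\sum_{i\le s}\log(2s/i)\le2s\le2uv$,
$$u^2\le3uv+\Sigma,\qquad \Sigma=\sum_{i\le s}\log\min\{uw_i,k_s\}.$$

If $k_s$ is at most a constant, then $\Sigma\lesssim s\le uv$ and $u\lesssim v$. Otherwise $T+1\ge2^{k_s}$ is large, and $k=\lceil k_s/2\rceil$ satisfies $(s+1)^{k-1}\le\sqrt{T+1}\le\delta T$.

By Lemma 8.1(a), $X_I$ contains a centered $s$-dimensional box with sides $c_0\min\{w_i,\sqrt{k/s}\}$. Let $E$ be a maximal $1$-separated subset of this box. The unit ball in $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, so
$$\log|E|\ge\sum_{i\le s}\log\min\{w_i\sqrt s,\sqrt k\}-Cs.$$
Since $\sqrt s\le u$ and $uw_i\ge1$,
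$$\min\{w_i\sqrt s,\sqrt k\}\ge\frac{\sqrt s}{2u}\,\min\{uw_i,k_s\}^{1/2}.$$
Lemma 10.5 and the inequality $\log x\le x$ now give
$$\Sigma\le2\log|E|+Cs+2s\log(2u/\sqrt s)\lesssim V_T(I)^2+uv.$$
Thus $u^2\lesssim V_T(I)^2+uv$. As $v\lesssim V_T(I)$, we conclude that $u\lesssim V_T(I)$. ∎

Propositions 10.3 and 10.6 prove Theorem 4.3.

## 11 Proof of Theorem 4.2 and Its Consequences

**Lemma 11.1 (Random imputation).** *Under Assumption 4.1, with the variables in $I$ fixed, $\mathbb E\max_{t\le T}f(z^t)\gtrsim S_{\lceil\log T\rceil}(J)$.*

*Proof.* For $q\le1$ we have $1-\kappa(q)\ge(1-\kappa(1))q$. By Sudakov–Fernique, it suffices to bound $\mathbb E\max_t\langle g,z^t\rangle$ from below, where $g$ is standard normal. Let $n=\lceil\log T/\log24\rceil$, and take a partition attaining $S_n(J)$.

Given $g$, the sums $A_{t,m}=\sum_{i\in B_m}g_iz_i^t$ are independent and symmetric. They have variance $\sigma_m^2=\sum_{i\in B_m}g_i^2\rho_i/12$ and fourth moment at most $3\sigma_m^4$. The Paley–Zygmund inequality gives $\mathbb P(A_{t,m}\ge\sigma_m/\sqrt2)\ge1/24$. So a given $t$ satisfies these inequalities for all $m$ with probability at least $1/(24T)$.

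With probability at least $c$, this happens for some $t\ge2$ while $\langle g,z^1\rangle\le0$. The variable $\max_t\langle g,z^t\rangle-\langle g,z^1\rangle$ is nonnegative and has the same mean as the maximum. That mean is therefore $\gtrsim\sum_m\mathbb E\sigma_m$. Jensen's inequality for the Euclidean norm gives $\mathbb E\sigma_m\gtrsim\sqrt{\rho(B_m)}$. Lemma 8.1(b) completes the proof. ∎

**Proof of Theorem 4.2.** *Upper bound on $V_T$.* Let $\tau$ be given by (1) for $J$ and $n=T$. Set all but the $T$ largest variables of $J$ to zero. By (4), this changes the expected supremum of $\mu$ by at most $CT\tau$. Apply Proposition 10.3 with $Z$ the box of the retained variables. Theorem 4.3 and Lemmas 8.1 and 8.2 give $V_T\lesssim V_T(I)+S_T(J)$.

*Upper bound on $W_{T,N}(I)$.* Condition on $z^1,\dots,z^N$, and now use (1) with $n=\lceil\log N\rceil$. These vectors lie in a product $Z$ of two sets. The first is the box of the $n$ largest variables of $J$. The second consists of their projections on the other variables, and has at most $N$ points and diameter at most $\sqrt n\,\tau$. Lemmas 8.1 and 8.2 give $\mathcal D(Z)\lesssim S_n(J)$. Hence, for every policy,
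$$\mathbb E\sup_{X_I\times\{z^1,\dots,z^N\}}\mu\lesssim V_T(I)+S_{\lceil\log N\rceil}(J).\tag{9}$$
For $N\le T^2$, Lemma 8.1(b) lets us replace $\log N$ by $\log T$.

*Lower bounds.* Staying on the subspace through $z^1$ gives $W_{T,N}(I)\ge V_T(I)$, and Lemma 11.1 supplies the other term. For $V_T$, toss a fair coin between a near-optimal policy on $I$ and the random sweep of $J$ with $\lfloor T/2\rfloor$ blocks. The sweep has $\sum_m b_m^2=\rho(J)\le1$. By Theorem 3.1 and Lemma 8.1, its value is $\gtrsim S_T(J)$. Neither policy uses $(\rho_j)_{j\in J}$. ∎

**Proof of Corollary 4.4.** By Theorem 4.3 and Lemma 10.4, it suffices to bound $u/v$. Inequality (8) holds in general, and it gives $u\le v$ if $s=0$. For $s\ge1$, we bound the sum in (8) in two ways.

With $s'=\lfloor v^2\rfloor$, the sum is at most
$$\sum_{i\le s'}\log(1+k_i)\le s'\big(1+\log(1+k_{s'})\big)\lesssim v^2\log\Big(2+\frac{\log T}{\log(2+v)}\Big).$$
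Since $\sum_i w_i^2\le\|\rho\|_1$, concavity shows that it is also at most
$$s\log\big(1+u\sqrt{\|\rho\|_1/s}\big)\le uv+v^2\log\big(1+\sqrt{\|\rho\|_1}\big).$$
Solving the two quadratic inequalities for $u$ proves the bound.

For sharpness, let $D=\lceil\log T\rceil$ and $\rho_i\equiv1$. Then $v=\sqrt D$ and $\min\{uw_i,k_i\}\gtrsim\sqrt{\log T}$ for $i\le D$. Hence $V_T\gtrsim u\gtrsim\sqrt{D\log\log T}$. The sweep makes at most $2D$ evaluations, so by (4) the positive part of its best value has mean at most $\sqrt{2D}$. The corresponding bound for the random points is $\sqrt{2\log T}$. Thus $\operatorname{value}(\mathcal A)\lesssim\sqrt D$. ∎

**Proof of Corollary 4.5.** Draw the initial points and all random imputations in advance, as $N$ full vectors. By induction, each evaluated point differs from one of them in at most $dT$ coordinates. Restoring those coordinates that lie in $J$ moves the point by at most $(dT\max_{j\in J}\rho_j)^{1/2}$. Now apply (4) and (9). ∎

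**Proof of Proposition 4.6.** (a) For the SE kernel, $2-2\kappa(q+q')\le2-2\kappa(q)+q'$. Sudakov–Fernique therefore compares $f(y,z)$ with $f(y,0)+\langle g,z\rangle$, where $g$ is an independent standard normal vector. This gives $W_{T,N}(I)\le F(I)+\mathbb E\max_{t\le N}\langle g,z^t\rangle$. Splitting off the $n=\lceil\log N\rceil$ largest variables of $J$ bounds the last term by
$$\sum_{i\le n}\sqrt{\rho_{(i)}}+\sqrt{2n\tau^2\log N}\lesssim S_n(J).$$

(b) This follows from the last part of Theorem 3.1 and Lemma 8.1(c).

(c) Start at the maximizer of $f(\cdot,0)$, and sweep the variables of $J$ one at a time with full steps. Theorem 3.1 gives
$$\mathbb E\max f\ge(1-\rho(J)/8)F(I)+c\sum_{j\in J}\sqrt{\rho_j}.$$
Subtract the bound in (a) and use $S_n(J)\le\sqrt{n\rho(J)}$. ∎

## 12 Limitation

The results assume that $f$ is drawn from the stated prior. The upper bounds on value also hold under observation noise, since a policy can add noise itself, but the matching lower bounds use exact evaluations. The attaining policies need the length scales of the important variables, and $\mathcal A$ needs all of them. Finally, Theorems 4.2 and 4.3 determine value up to constants that we have not optimized. They do not give the optimal rate at which simple regret vanishes once the value is close to the maximum.
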